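\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\epsilon}
\newcommand{\artanh}{\operatorname{artanh}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Saturation of Multistep Iterative Methods]{Saturation of Multistep Iterative Methods\\ for Linear Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how accurate an iterative regularization method with real step sizes can be. The setting is a linear inverse problem with Gaussian white noise of variance $\sigma^2/n$ and singular values $j^{-p}$, $j\ge1$, where $p>1/2$. The iteration starts at zero, and its steps and its length may depend on the data in any way. For every source condition we find, up to constants depending only on $p$, the best worst-case mean square error attainable with positive steps, with real steps, and with a given number of exceptional steps. Positive or real steps reach the minimax rate if and only if the index function is doubling. On analytic source sets, positive steps lose a factor $(\log n)^{1+1/(2p)}$ and real steps lose its square root. An order of $\log n$ nonreal steps is necessary and sufficient to remove the loss. For positive steps and coefficients decaying like $e^{-\beta j^s}$, $s\neq1$, we also compute the exact asymptotic constant.
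\end{abstract}

\maketitle

\section{Introduction}

Large ill-posed problems are usually solved by iteration, because a singular value decomposition is too expensive. Much effort goes into the choice of step sizes and stopping rules. It is natural to ask how much statistical accuracy the best such choice can deliver.

Consider the recovery of a signal $f$ from
\begin{equation}\label{model}
y=Af+\eps\,\xi,\qquad \eps^2=\sigma^2/n,
\end{equation}
where $A$ is a known compact operator and $\xi$ is Gaussian white noise. Smoothness is described by an index function $\eta$ and the source set
$$A_{\eta,\rho}=\{\eta(A^*A)\omega:\ \|\omega\|\le\rho\}.$$
Ferm\'{\i}n and Lude\~na \cite[\S5.3]{FL}, following \cite{GG}, consider the \emph{nonlinear multistep processes} $\hat f=Q_k(A^*A)A^*y$, where
\begin{equation}\label{multi}
1-\lambda Q_k(\lambda)=\prod_{i=1}^k\Big(1-\frac{\lambda}{\tau_{ik}}\Big)
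\end{equation}
and the numbers $\tau_{ik}>0$ may depend on the data. This is gradient descent on the least squares functional with steps $1/\tau_{ik}$. The form \eqref{multi} covers the Landweber iteration, steepest descent, the Barzilai--Borwein method, the $\nu$-methods and conjugate gradients. The paper \cite{FL} introduces general index functions and states optimal rates for $\eta(\lambda)=\lambda^\mu$ and singular values of order $j^{-p}$, $p>1/2$.

In this article we find exactly how far such results extend. We take the singular values to be $j^{-p}$, $j\geq1$, with $p>1/2$, and we start the iteration at zero. Theorem \ref{main} gives, for every $\eta$, the order of the best worst-case risk of all processes \eqref{multi}, whatever their steps and stopping rule. It also treats steps of either sign, and a limited number of complex steps. It has three consequences.
\begin{itemize}
\item The minimax rate can be reached with positive steps, or with real steps, if and only if $\eta(\lambda)/\eta(\lambda/2)$ is bounded.
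\item For $\eta(\lambda)=\lambda^\mu$ and large $n$, the best process with positive steps exceeds the minimax risk by a factor of order $(1+\mu)^{1+1/(2p)}$, uniformly in $\mu$. With real steps the exponent is halved.
\item For analytic source sets, whose semi-axes are $\rho e^{-\beta j}$, the factor is $(\log n)^{1+1/(2p)}$ with positive steps and its square root with real steps. It is bounded if and only if the permitted number of nonreal steps is at least of order $\log n$.
\end{itemize}
For positive steps and semi-axes $\rho e^{-\beta j^s}$ with $s\ne1$, Theorem \ref{exact} gives the exact asymptotic risk. Its lower bound holds for one fixed signal, even if the steps are chosen with knowledge of the signal and of the noise. When $s<1$, the optimal risk is asymptotically between $4/9$ and $2/e$ times that of the best Landweber iterate.

The qualification and saturation of a given linear method are well understood; see Engl, Hanke and Neubauer \cite{EHN}, Math\'e and Pereverzev \cite{MP}, and Math\'e \cite{Ma}. Bissantz, Hohage, Munk and Ruymgaart \cite{BHMR} obtain statistical rates for linear filters of sufficient qualification. Among nonlinear methods, the closest result is that of Hucker and Rei\ss\ \cite{HR}: suitably stopped conjugate gradients attain the minimax rate on H\"older source sets when $p>1/2$. Our results show that no stopping rule extends this to a non-doubling index function. The lower bounds of Blanchard, Hoffmann and Rei\ss\ \cite{BHR} are of another kind, since they limit the information available to a stopping rule for truncated SVD. Here all the data are available, and the obstruction is the location of the zeros in \eqref{multi}. We know of no earlier lower bound above the minimax risk that covers all data-dependent steps.

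The proofs use several classical ideas. The sum $\sum_i1/\tau_{ik}$ serves as a regularization parameter in the work of Nemirovskii \cite{Ne}; see also \cite{EHN,GG}. Lemma \ref{flat} relies on the study of level sets of $\sum_i1/(\tau_i-x)$, as in Loomis \cite{Lo}. Lemma \ref{cartan} is a discrete form of Cartan's estimate \cite{Le}. Lemma \ref{constr} adapts the construction of maximally flat filters used by Daubechies \cite{Da}. Section 5 combines Chebyshev steps \cite{Yo} with weighted potential theory \cite{ST}, and its superposition of Chebyshev polynomials is suggested by Buyarov and Rakhmanov \cite{BR}.

The plan is as follows. Section 2 fixes the model and the classes of methods. Section 3 contains the estimates for residual polynomials. Section 4 proves the general rate and its consequences. Section 5 computes the exact constants and compares them with the Landweber iteration.

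\section{Preliminaries}

\subsection{The model and the assumptions}

Let $A$ be an injective compact operator between real Hilbert spaces, with singular system $(\sigma_j;\phi_j,\varphi_j)_{j\ge1}$. Throughout,
$$\lambda_j:=\sigma_j^2=j^{-2p},\qquad p>1/2,\qquad \gamma:=\frac1{2p}\in(0,1).$$
Write $f_j=\langle f,\phi_j\rangle$. Observing \eqref{model} amounts to observing
$$z_j=f_j+\eps j^p\xi_j,\qquad j\ge1,$$
with independent standard normal $\xi_j$. The series $A^*y=\sum_j\lambda_jz_j\phi_j$ converges almost surely.

An index function is a continuous nondecreasing $\eta:(0,1]\to(0,\infty)$ with $\eta(0+)=0$. The source set is the ellipsoid $\sum_jf_j^2/a_j^2\le1$ with semi-axes $a_j=\rho\,\eta(\lambda_j)$. We assume $\eps\le a_1$ and put
$$m=\max\{j:\ a_j^2\ge\eps^2j^{2p+1}\}.$$
Let $\cR^*$ be the minimax mean square error on $A_{\eta,\rho}$ over all estimators. The symbol $\asymp$ means equality up to positive constant factors. The following fact is standard.

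\begin{lem}\label{minimax}
$\cR^*\asymp\eps^2m^{2p+1}$, with constants depending only on $p$.
\end{lem}

\begin{proof}
The estimator $\sum_{j\le m}z_j\phi_j$ has risk at most $a_{m+1}^2+\eps^2m^{2p+1}$, and $a_{m+1}^2<\eps^2(m+1)^{2p+1}$. Conversely, the signals $\sum_{j\le m}\pm\eps j^p\phi_j$ belong to $A_{\eta,\rho}$. Under independent uniform signs, the Bayes risk is a positive absolute constant times $\eps^2\sum_{j\le m}j^{2p}$.
\end{proof}

\subsection{Multistep processes}

A \emph{residual polynomial} is a real polynomial $r$ with $r(0)=1$. It defines the estimator
$$f_r=Q(A^*A)A^*y,\qquad Q(\lambda)=\frac{1-r(\lambda)}{\lambda},$$
whose error has coordinates
\begin{equation}\label{err}
\langle f_r-f,\phi_j\rangle=(1-r(\lambda_j))\,\eps j^p\xi_j-r(\lambda_j)f_j=\eps j^p\xi_j-r(\lambda_j)z_j .
\end{equation}
If $r$ is deterministic, then
\begin{equation}\label{risk}
\sup_{f\in A_{\eta,\rho}}\E\|f_r-f\|^2=\sup_ja_j^2r(\lambda_j)^2+\eps^2\sum_j(1-r(\lambda_j))^2j^{2p}.
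\end{equation}

Let $q\ge0$ be an integer, and count zeros with multiplicity. We define two classes of residual polynomials, of arbitrary degree:
\begin{itemize}
\item $\cP_{1,q}$ consists of those with at most $q$ zeros outside $(0,\infty)$;
\item $\cP_{2,q}$ consists of those with at most $q$ zeros outside $\mathbb R$.
\end{itemize}
These at most $q$ zeros are called \emph{exceptional}, and the others \emph{regular}. Thus $\cP_{1,0}$ is the class \eqref{multi}, and $\cP_{2,0}$ is gradient descent with steps of either sign. A conjugate pair of zeros corresponds to one real update of degree two.

For $\ell\in\{1,2\}$, our object of study is
$$\cR_{\ell,q}=\inf_{\hat r}\ \sup_{f\in A_{\eta,\rho}}\E\|f_{\hat r}-f\|^2,$$
where $\hat r$ ranges over all measurable functions of the data with values in $\cP_{\ell,q}$.

\subsection{Projection}

For $d\in\mathbb N\cup\{\infty\}$, let $f_r^d$ be $f_r$ with the coordinates $j>d$ set to zero. This is the projected estimator of \cite{FL} when the projection space is spanned by $\varphi_1,\dots,\varphi_d$. Its risk is \eqref{risk} with $r(\lambda_j)$ replaced by $1$ for $j>d$.

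Let $\cP^d$ be the set of $r\in\cP_{1,0}$ with no zero below $\lambda_d$, and put $\cP^\infty=\cP_{1,0}$. The class $\cP^d$ contains every process whose zeros are Rayleigh quotients or Ritz values of the projected operator, as well as the Landweber iteration with step at most one.

\begin{rem}\label{finite}
For finite $d$, some restriction on the zeros is needed for a lower bound. Let $\Pi$ have degree at most $d$, with $\Pi(0)=1$ and arbitrary values at $\lambda_1,\dots,\lambda_d$. Then $\Pi(\lambda)+c\lambda\prod_{j\le d}(\lambda-\lambda_j)$ takes the same values, and all its zeros are positive when $|c|$ is large and $c$ has the right sign. Accordingly, Section 4 concerns $d=\infty$ only, while Section 5 also treats finite $d$ within $\cP^d$.
\end{rem}

\section{Regularization by polynomials}

Fix $r\in\cP_{\ell,q}$ with regular zeros $\tau_i$. We measure the weight of these zeros at scale $\Lambda>0$ by
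$$\nu(\Lambda)=\Lambda\,|H(\ii\Lambda)|,\qquad H(z)=\sum_i\frac1{\tau_i-z}.$$
The function $\nu$ is continuous and tends to $0$ as $\Lambda\to0$. Taking imaginary and real parts gives
\begin{equation}\label{parts}
\sum_i\frac{\Lambda^2}{\tau_i^2+\Lambda^2}\le\nu(\Lambda),\qquad
\Big|\sum_i\frac{\Lambda\tau_i}{\tau_i^2+\Lambda^2}\Big|\le\nu(\Lambda).
\end{equation}
In particular, at most $(1+u^2)\nu(\Lambda)$ regular zeros lie in $[-u\Lambda,u\Lambda]$.

We shall see that a large $\nu$ forces variance, and a small $\nu$ forces bias. The next lemma links the two scales. It is the only place in the lower bound where the sign of the steps matters.

\begin{lem}\label{growth}
For $X\ge1$ we have $\nu(X\Lambda)\le2X^\ell\nu(\Lambda)$.
\end{lem}

\begin{proof}
For real zeros,
$$|H(\ii X\Lambda)-H(\ii\Lambda)|\le\sum_i\frac{(X-1)\Lambda}{\tau_i^2+\Lambda^2}\le(X-1)|H(\ii\Lambda)|,$$
which proves the case $\ell=2$. For positive zeros,
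$$|H(\ii X\Lambda)|\le\sum_i\frac{\tau_i+\Lambda}{\tau_i^2+\Lambda^2}=\Re H(\ii\Lambda)+\Im H(\ii\Lambda)\le2|H(\ii\Lambda)|.\qedhere$$
\end{proof}

For real $D\ge1$, let $I(D)$ be the set of integers in $[D/2,D]$, and put $B=4^p$. The \emph{nodes} $x_j=\lambda_jD^{2p}$, $j\in I(D)$, lie in $[1,B]$ and are at least $1/D$ apart. In the next two proofs we replace $r(x)$ by $r(D^{-2p}x)$, so that $\nu(D^{-2p})$ becomes $|H(\ii)|$.

\begin{lem}\label{flat}
There are constants $K\ge2$ and $K'$, depending only on $p$, with the following property. If $\nu(D^{-2p})=K(q+1)$ and $D\ge K'(q+1)$, then $|1-r(\lambda_j)|>1/K$ for at least $D/8$ indices $j\in I(D)$.
\end{lem}

\begin{proof}
We first count the critical points of $r$ in $[1,B]$. Let $r$ have degree $k$, with $n_-$ real zeros to the left of this interval, $n_0$ in it and $n_+$ to its right. By Rolle's theorem, $r'$ has at least $n_-+n_+-2$ zeros outside $[1,B]$. Since $k\le n_-+n_0+n_++q$, it has at most $n_0+q+1$ zeros inside. By \eqref{parts}, this is at most
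$$Z:=\big((1+B^2)K+1\big)(q+1).$$
Put $K'=8((1+B^2)K+3)$, so that $Z+2\le D/8$.

Suppose that the conclusion fails. There are at least $D/2-2$ gaps between consecutive nodes. Discard those having an endpoint where $|1-r|>1/K$, and those containing a critical point. At least $D/2-2-D/4-Z\ge D/8$ gaps remain. Hence
$$E=\{x\in[1,B]:\ |1-r(x)|\le1/K\}$$
has measure at least $1/8$. On each of the at most $Z+1$ intervals of monotonicity of $r$, the function $\log r$ varies over $E$ by at most $3/K$. Thus
\begin{equation}\label{var}
\int_E|r'/r|\le3(Z+1)/K\le3(3+B^2)(q+1).
\end{equation}

For an exceptional zero $\zeta$, let $\zeta'$ be whichever of $\zeta,\bar\zeta$ lies in the closed lower half-plane, and set
$$G(z)=H(z)+\sum_\zeta\frac1{\zeta'-z}.$$
Then $\Im G\ge0$ in the upper half-plane. On the real line, away from the poles, $\Re G=-r'/r$ and $\Im G\ge0$, and $\int_{\mathbb R}\Im G\le\pi q$. With \eqref{var} this gives
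$$\int_E|G|\le W:=\big(3(3+B^2)+\pi\big)(q+1).$$
So $|G|\le w:=16W$ on a set $E'\subset[1,B]$ of measure at least $1/16$.

The rational function $\ii w/(G+\ii w)$ is bounded by one in the closed upper half-plane. Its real part
$$g=\frac{w(w+\Im G)}{|G+\ii w|^2}$$
is nonnegative there, and $g\ge1/4$ on $E'$. Poisson's formula gives
$$\frac{w}{|G(\ii)|}\ge g(\ii)=\frac1\pi\int_{\mathbb R}\frac{g(x)}{1+x^2}\,dx\ge\frac1{64\pi(1+B^2)}.$$
On the other hand $|\zeta'-\ii|\ge1$, so $|G(\ii)|\ge K(q+1)-q\ge(K-1)(q+1)$. Therefore
$$K-1\le1024\pi(1+B^2)\big(3(3+B^2)+\pi\big).$$
Choosing $K$ so that this inequality is false proves the lemma.
\end{proof}

\begin{lem}\label{cartan}
Let $D$ be a positive integer and $\nu=\nu(D^{-2p})$. If $(1+4B^2)\nu+q\le D/8$, then
$$\log|r(\lambda_j)|\ge-C_1(\nu+q)$$
for at least $D/8$ indices $j\in I(D)$, where $C_1$ depends only on $p$.
\end{lem}

\begin{proof}
Call a zero $\zeta$ of the rescaled polynomial \emph{near} if $|\zeta|\le2B$, and \emph{far} otherwise. There are at most $n_0=(1+4B^2)\nu+q$ near zeros. Remove every node at distance less than $1/(2D)$ from a near zero. Each zero removes at most one node, so at least $3D/8$ nodes remain.

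Fix a near zero $\zeta$. On either side of $\Re\zeta$, the $i$-th closest remaining node is at distance at least $i/(2D)$ from $\zeta$. Summing over the remaining nodes,
$$\sum_j\log^+\frac1{|1-x_j/\zeta|}\le2\sum_{i=1}^D\log\frac{4BD}{i}\le2D(1+\log4B).$$
By Markov's inequality, the near zeros together contribute at least $-8(1+\log4B)n_0$ to $\log|r(x_j)|$ at all but $D/4$ of the remaining nodes.

Now let $x\in[1,B]$. A far exceptional zero contributes at least $-\log2$. A far regular zero $\tau$ contributes at least $-x/\tau-x^2/\tau^2$. By \eqref{parts}, $\sum_{\rm far}\tau^{-2}\le2\nu$ and
$$\Big|\sum_{\rm far}\frac1\tau\Big|\le\Big|\sum_{\rm all}\frac{\tau}{1+\tau^2}\Big|+\sum_{\rm near}\frac{|\tau|}{1+\tau^2}+\sum_{\rm far}\frac1{|\tau|(1+\tau^2)}\le(1+2B)\nu,$$
where all sums run over regular zeros. Adding the contributions proves the claim.
\end{proof}

The last lemma of this section supplies the matching construction.

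\begin{lem}\label{constr}
Let $0<\bar u\le1$, $J\geq 0$, and let $u_1,\dots,u_J\in[\bar u,1]$ satisfy $\sum_j1/u_j\le(q+1)/\bar u$. There is $r\in\cP_{\ell,q}$ such that, for $\lambda\in[0,1]$ and $u=\lambda^\ell$,
\begin{enumerate}
\item $r(\lambda)=0$ if $u\in\{u_1,\dots,u_J\}$;
\item $0\le1-r(\lambda)\le\min\{1,100e^2u/\bar u\}$ if $u<\bar u$;
\item $r(\lambda)^2\le\exp(-(q+1)u/\bar u)$ if $u\ge\bar u$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $q'=\lfloor q/\ell\rfloor$, $t_0=\sum_j1/u_j$, $k=\lceil48(q+1)/\bar u\rceil$ and $t=t_0+k$. Then $u_0=(q'+1)/t$ lies in $[\bar u/100,\bar u/48]$. Let
$$R(u)=(1-u)^k\prod_{j\le J}(1-u/u_j).$$
The Taylor series $1/R(u)=\sum_ic_iu^i$ has nonnegative coefficients and converges for $|u|<\bar u$. Define
$$P(u)=\sum_{i\le q'}c_iu^i,\qquad r(\lambda)=P(\lambda^\ell)R(\lambda^\ell).$$
Only the factor $P(\lambda^\ell)$, of degree at most $q$, can have exceptional zeros. So $r\in\cP_{\ell,q}$, and (1) holds.

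For $u<\bar u$ we have $0\le PR\le1$. Since $-\log(1-x)\le2x$ on $[0,1/2]$,
\begin{equation}\label{coef}
\sum_ic_iu_0^i=1/R(u_0)\le e^{2tu_0}=e^{2(q'+1)}.
\end{equation}
For $u\le e^{-2}u_0$ it follows that
$$1-P(u)R(u)=R(u)\sum_{i>q'}c_iu^i\le(e^2u/u_0)^{q'+1}\le e^2u/u_0 .$$
This proves (2).

For $\bar u\le u\le1$ we have $u/u_0\ge48$, hence $2+\log(u/u_0)\le u/(4u_0)$. By \eqref{coef},
$$P(u)\le(u/u_0)^{q'}e^{2(q'+1)}\le e^{tu/4}.$$
Also $|R(u)|\le e^{(t_0-k)u}\le e^{-3tu/4}$. Thus $r(\lambda)^2\le e^{-tu}$, which gives (3).
\end{proof}

\section{Rates of convergence for multistep estimators}

For $1\le j\le m$ define
$$L_j=\log\frac{a_j^2}{\eps^2m^{2p+1}}\ge0,\qquad M_j=\min\{j,L_j\},$$
and let
\begin{equation}\label{N}
N=\max_{1\le j\le m}\ j\Big(1+\frac{M_j}{q+1}\Big)^{\gamma/\ell}.
\end{equation}
Note that $N\ge m$. Our main result says that $N$ takes the place of $m$ in Lemma \ref{minimax}.

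\begin{thm}\label{main}
In the model of Section 2.1, for every index function $\eta$, every $\rho>0$ and $\eps\le a_1$, every $\ell\in\{1,2\}$ and every integer $q\ge0$,
$$c\,\eps^2N^{2p+1}\le\cR_{\ell,q}\le C\,\eps^2N^{2p+1},$$
where $c,C>0$ depend only on $p$.
\end{thm}

\begin{rem}
The upper bound is attained by a deterministic polynomial with $|r|\le1$ on $[0,1]$. For $\ell=1$ and $q=0$ its zeros lie in $(0,\lambda_1]$, as required in \cite{FL}. Thus dependence on the data never improves the order of the worst-case risk. The polynomial depends on $\eta,\rho,\eps$ and the singular values. We make no claim about adaptivity or the number of iterations.
\end{rem}

\begin{proof}
\emph{Upper bound.} Put $u_j=\lambda_j^\ell$ and $\bar u=N^{-2p\ell}$. By \eqref{N},
\begin{equation}\label{uj}
u_j\ge\bar u,\qquad M_j\le(q+1)u_j/\bar u\qquad(j\le m).
\end{equation}
Since $L_j$ is nonincreasing, the indices $j\le m$ with $L_j\ge j$ are $1,\dots,J$ for some $J\ge0$. If $J\ge1$, then $M_J=J$, and \eqref{uj} gives
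$$\sum_{j\le J}1/u_j\le J/u_J\le(q+1)/\bar u.$$
Take $r$ from Lemma \ref{constr}.

For $j\le J$ we have $r(\lambda_j)=0$. For $J<j\le m$ we have $r(\lambda_j)^2\le e^{-M_j}=e^{-L_j}$, so $a_j^2r(\lambda_j)^2\le\eps^2m^{2p+1}$. For $j>m$ we have $a_j^2r(\lambda_j)^2\le a_{m+1}^2<\eps^2(2m)^{2p+1}$. Finally,
$$|1-r(\lambda_j)|\le100e^2\min\{1,(N/j)^{2p}\}.$$
As $2p>1$, the variance in \eqref{risk} is at most $C\eps^2N^{2p+1}$.

\medskip
\emph{Lower bound.} Choose $b\in(0,1)$ with $\mathbb P(b\le|\xi_1|\le1/b)\ge31/32$, and call $j$ \emph{typical} if $b\le|\xi_j|\le1/b$. By the strong law of large numbers, there is an absolute constant $D_0$ such that the event
$$\Omega=\{\text{for all }D\ge D_0,\text{ at most }D/16\text{ indices }j\le D\text{ are not typical}\}$$
has probability at least $1/2$.

With $K,K',C_1$ from Lemmas \ref{flat} and \ref{cartan}, fix $\theta\in(0,1)$ and then $K_0$ so that
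\begin{gather*}
2K\theta(1+4B^2)\le1/16,\qquad 2K\theta C_1\le1/8,\\
K_0\ge\max\{16,\,8C_1,\,K',\,D_0\},\qquad(\theta K_0)^{\gamma/2}>2,\qquad e^{K_0/4}\ge4/b .
\end{gather*}
These constants depend only on $p$.

Let $j_0$ attain the maximum in \eqref{N}, and write $M=M_{j_0}$ and $L=L_{j_0}$. If $M\le K_0(q+1)$, then $N\le(1+K_0)m$, and Lemma \ref{minimax} gives the result. Assume therefore that $M>K_0(q+1)$. Consider
$$f=\frac{a_{j_0}}{\sqrt{j_0}}\sum_{j\le j_0}\phi_j\in A_{\eta,\rho}.$$
It suffices to prove that, on $\Omega$, \emph{every} $r\in\cP_{\ell,q}$ satisfies $\|f_r-f\|^2\ge c\,\eps^2N^{2p+1}$. Put
$$X=\Big(\frac{\theta M}{q+1}\Big)^{1/\ell},\qquad D_1=j_0X^\gamma .$$
Then $D_1>2j_0$, $D_1\ge\theta N/2$ and $\lambda_{j_0}=XD_1^{-2p}$. Also $j_0\ge M>K_0(q+1)$.

\emph{Case 1: $\nu(D_1^{-2p})\ge K(q+1)$.} By continuity, $\nu(D^{-2p})=K(q+1)$ for some $D\ge D_1$. Lemma \ref{flat} applies, and yields at least $D/16$ typical indices $j\in I(D)$ with $|1-r(\lambda_j)|>1/K$. They exceed $j_0$, so $f_j=0$ for each of them. By \eqref{err},
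$$\|f_r-f\|^2\ge\frac D{16}\,\frac{b^2}{K^2}\,\eps^2\Big(\frac D2\Big)^{2p}\ge c\,\eps^2N^{2p+1}.$$

\emph{Case 2: $\nu(D_1^{-2p})<K(q+1)$.} Lemma \ref{growth} gives $\nu:=\nu(\lambda_{j_0})\le2K\theta M$, and we have $q\le M/K_0$. Hence
$$(1+4B^2)\nu+q\le M/8\le j_0/8,\qquad C_1(\nu+q)\le M/4\le L/4 .$$
Lemma \ref{cartan} with $D=j_0$ yields at least $j_0/16$ typical indices $j\le j_0$ with $|r(\lambda_j)|\ge e^{-L/4}$.

Put $h=\eps m^{p+1/2}j_0^{-1/2}$. For these indices, $f_j=e^{L/2}h$ and $|\eps j^p\xi_j|\le h/b\le e^{L/4}h/4$. Thus $|z_j|\ge e^{L/2}h/2$, and the second form of \eqref{err} gives $|\langle f_r-f,\phi_j\rangle|\ge e^{L/4}h/4$. Consequently
$$\|f_r-f\|^2\ge2^{-8}e^{L/2}\eps^2m^{2p+1}.$$
Since $(2p+1)\gamma/\ell\le2$, we have $N^{2p+1}\le(1+L)^2m^{2p+1}\le16e^{L/2}m^{2p+1}$. This completes the proof.
\end{proof}

Theorem \ref{main} and Lemma \ref{minimax} show that $\cR_{\ell,q}/\cR^*\asymp(N/m)^{2p+1}$. We first characterize the source sets on which nothing is lost.

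\begin{cor}\label{doubling}
Fix $\eta,\rho,\sigma,\ell$ and $q$. The ratio $\cR_{\ell,q}/\cR^*$ stays bounded as $n\to\infty$ if and only if
$$\sup_{0<\lambda\le1}\frac{\eta(\lambda)}{\eta(\lambda/2)}<\infty .$$
\end{cor}

\begin{proof}
By monotonicity of $\eta$, the condition is equivalent to $\sup_ja_j/a_{2j}<\infty$. If it holds, then $\log(a_j/a_{m+1})\le C(1+\log(m/j))$ for $j\le m$. Since $a_{m+1}^2<\eps^2(2m)^{2p+1}$, a bound of the same form holds for $L_j$. So $N/m$ is bounded.

Otherwise $a_j/a_{2j}\to\infty$ along a sequence of indices $j\to\infty$. For each large $j$ in this sequence, choose $n$ with
$$a_{2j}^2<\eps^2(2j)^{2p+1}\le3a_{2j}^2 .$$
Then $j\le m<2j$ and $L_j\ge\log(a_j^2/(3a_{2j}^2))$. Hence $M_j\to\infty$ and $N/m\to\infty$.
\end{proof}

\begin{cor}\label{examples}
The following hold uniformly in $q\ge0$ and $\ell\in\{1,2\}$.
\begin{enumerate}
\item If $\eta(\lambda)=\lambda^\mu$ with $\mu>0$, then for $n\ge n_0(\mu,\rho,\sigma,p)$
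$$\frac{\cR_{\ell,q}}{\cR^*}\asymp\Big(1+\frac\mu{q+1}\Big)^{(1+\gamma)/\ell},$$
with constants depending only on $p$.
\item If $a_j=\rho e^{-\beta j^s}$ with $\beta,s>0$, then for large $n$
$$\cR^*\asymp\frac{(\log n)^{(2p+1)/s}}{n},\qquad
\frac{\cR_{\ell,q}}{\cR^*}\asymp\Big(1+\frac{(\log n)^{\min\{1,1/s\}}}{q+1}\Big)^{(1+\gamma)/\ell},$$
with constants independent of $n$ and $q$.
\end{enumerate}
\end{cor}

\begin{proof}
In case (1), $L_j=L_m+4p\mu\log(m/j)$, and $L_m\le1$ for large $n$. This gives $N\le Cm(1+\mu/(q+1))^{\gamma/\ell}$. The reverse bound comes from $j=\lfloor m/2\rfloor$, for which $M_j\ge\mu$ when $n$ is large.

In case (2), $m\asymp(\log n)^{1/s}$ and $L_j\le C\log n$ for all $j\le m$. For $j=\lfloor m/2\rfloor$ we have $L_j\ge2\beta(m^s-j^s)\ge c\log n$. So $M_j$ is always at most of order $(\log n)^{\min\{1,1/s\}}$, and has this order at $j=\lfloor m/2\rfloor$.
\end{proof}

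In case (2), the minimax rate is therefore attained precisely when $q+1$ is at least of order $(\log n)^{\min\{1,1/s\}}$. The case $s=1$ gives the statements on analytic source sets made in the introduction.

\section{Exact constants for iterations with positive steps}

In this section $\eta(\lambda)=\exp(-\beta\lambda^{-\alpha})$ with $\alpha,\beta>0$. Thus $a_j=\rho e^{-\beta j^s}$ with $s=2p\alpha$. The parameters $p,\alpha,\beta,\rho,\sigma$ are fixed and $n\to\infty$. Put
$$L_*=\log(1/\eps),\qquad m_*=(L_*/\beta)^{1/s},\qquad\lambda_*=m_*^{-2p}.$$
From now on $x_j=\lambda_j/\lambda_*$, so that
\begin{equation}\label{axes}
a_j=\rho\,\eps\,e^{L_*\chi(x_j)},\qquad\chi(x)=1-x^{-\alpha}.
\end{equation}
Define the constants
\begin{align*}
v_p&=\gamma\int_0^\infty(1-e^{-u})^2u^{-2-\gamma}\,du=\frac{\Gamma(1-\gamma)(2^{1+\gamma}-2)}{1+\gamma},\\
b_\alpha&=\Big(\frac{\Gamma(\alpha+3/2)}{\Gamma(3/2)\,\Gamma(\alpha+1)}\Big)^{1/\alpha}.
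\end{align*}
We shall use that $v_p\ge\gamma/(1+\gamma)$, and that $b_\alpha^{-\alpha}=\int_0^1\alpha u^{\alpha-1}\sqrt{1-u}\,du<1$. Finally, let
$$t_n=\begin{cases}\dfrac{\alpha}{2(1+\alpha)b_\alpha}\,L_*\,m_*^{2p},&s<1,\\[2ex]
\dfrac{m_*^{2p+1}}{2p+1},&s>1.\end{cases}$$
In both cases $t_n$ is of the order of a power of $\log n$, and $t_n\lambda_*\to\infty$.

\subsection{The optimal multistep process}

We allow any projection dimension $d=d_n$ with $n^{1/(2p+1)}\le d\le\infty$, which is the condition imposed in \cite{FL}.

\begin{thm}\label{exact}
Let $s\ne1$, and let $f^\circ\in A_{\eta,\rho}$ have coordinates $a_j/(2j)$.
\begin{enumerate}
\item If the signal is $f^\circ$, then for every $\delta>0$, with probability tending to one,
$$\inf_{r\in\cP^d}\|f_r^d-f^\circ\|^2\ge(1-\delta)\,v_p\,\eps^2t_n^{1+\gamma}.$$
\item There are deterministic $r_n\in\cP^d$, with zeros in $(0,\lambda_1]$, such that
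$$\sup_{f\in A_{\eta,\rho}}\E\|f_{r_n}^d-f\|^2\le(1+o(1))\,v_p\,\eps^2t_n^{1+\gamma}.$$
\end{enumerate}
In particular, $\cR_{1,0}\sim v_p\,\eps^2t_n^{1+\gamma}$.
\end{thm}

\begin{rem}
Part (1) covers every stopping rule for every process in $\cP^d$, including rules that know the signal. For $s=1$ we have only the order of $\cR_{1,0}$, from Corollary \ref{examples}, and not its constant.
\end{rem}

For $r\in\cP_{1,0}$ write $t(r)=\sum_i1/\tau_i=-r'(0)$. The proof uses two lemmas.

\begin{lem}\label{variance}
Suppose that $r=r_n$ has all its zeros in $[\lambda_*,\infty)$, that $|r(\lambda_j)|\le1$ for all $j$, and that $t=t(r)$ satisfies $t\lambda_*\to\infty$. Then
$$\sum_j(1-r(\lambda_j))^2j^{2p}\sim v_p\,t^{1+\gamma}.$$
\end{lem}

\begin{proof}
Since $t\tau_i\to\infty$ uniformly in $i$, we have $r(u/t)\to e^{-u}$ locally uniformly. Also $|1-r(\lambda_j)|\le2\min\{1,t\lambda_j\}$. Divided by $t^{1+\gamma}$, the sum is a Riemann sum in the variable $jt^{-\gamma}$. By dominated convergence it tends to $\int_0^\infty(1-e^{-w^{-2p}})^2w^{2p}\,dw=v_p$.
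\end{proof}

\begin{lem}\label{dual}
Let $Y$ have the ${\rm Beta}(3/2,1/2)$ distribution, and let $X=b_\alpha/Y$. Then $\E X=2b_\alpha$, $\E\chi(X)=\alpha/(1+\alpha)$, and
$$\E\log|1-X/\tau|\ge-2b_\alpha/\tau\qquad\text{for all }\tau>0.$$
\end{lem}

\begin{proof}
The first two claims follow from $\E Y^{-1}=2$ and $\E Y^\alpha=b_\alpha^\alpha/(1+\alpha)$.

Write $Y=(1-\cos\psi)/2$, where $\psi$ has density $(1-\cos\psi)/\pi$ on $(0,\pi)$. For $v=(1-\cos\psi_0)/2\in[0,1]$ we have the Fourier expansion, convergent in $L^2(0,\pi)$,
$$\log|v-Y|=-2\log2-2\sum_{k\ge1}\frac{\cos k\psi\,\cos k\psi_0}{k}.$$
As $\E\cos\psi=-1/2$ and $\E\cos k\psi=0$ for $k\ge2$,
\begin{equation}\label{pot}
\E\log|v-Y|=1-2\log2-2v .
\end{equation}
Subtracting the value at $v=0$ gives $\E\log|1-v/Y|=-2v$ on $[0,1]$. For $v\ge1$ the left side is increasing, so it is at least $-2\ge-2v$. Now take $v=b_\alpha/\tau$.
\end{proof}

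\begin{proof}[Proof of Theorem \ref{exact}(1)]
For a suitable sequence $\delta_n\to0$, the following hold together with probability tending to one:
\begin{itemize}
\item[(a)] $|\xi_j|\le L_*$ for all $j\le m_*$;
\item[(b)] $|\sum_{j\le D}\xi_j^2-D|\le\delta_nD$ for all $D\ge m_*$;
\item[(c)] $\xi_d^2\ge1/L_*$, if $d$ is finite.
\end{itemize}
Suppose that, along a sequence of values of $n$, there are noise vectors satisfying (a)--(c) and polynomials $r\in\cP^d$ with
\begin{equation}\label{contra}
\|f_r^d-f^\circ\|^2\le(1-\delta)v_p\,\eps^2t_n^{1+\gamma}.
\end{equation}
We shall derive a contradiction. Let $t=t(r)$, and let $\tau_{\min}\ge1/t$ be the smallest zero. On $[0,\tau_{\min}]$ we have $0\le r(\lambda)\le e^{-t\lambda}$. Moreover $\sum_{j>m_*}(f_j^\circ)^2\le\rho^2\eps^2$. So \eqref{err}, \eqref{contra} and the triangle inequality give
\begin{equation}\label{tail}
\sum_{m_*<j\le d,\ \lambda_j\le\tau_{\min}}(1-e^{-t\lambda_j})^2j^{2p}\xi_j^2\le(1-\delta+o(1))\,v_p\,t_n^{1+\gamma}.
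\end{equation}

\emph{Step 1: $t=O(t_n)$.} We may assume $t\ge t_n$, and then $D=t^\gamma$ exceeds $m_*$ for large $n$. If $2D>d$, the index $j=d$ contributes at least $c\,d^{2p}/L_*$ to \eqref{tail}, by (c). This is impossible, since $d$ is at least a power of $n$. So $2D\le d$. The indices $D<j\le2D$ then contribute at least $c\,t^{1+\gamma}$, by (b). This proves the claim.

\medskip
\emph{Step 2: the zeros $\tau_i\ge\lambda_*/2$ satisfy $t':=\sum_{\tau_i\ge\lambda_*/2}1/\tau_i\ge(1-o(1))t_n$.}

Let $r_1$ be the product of the corresponding factors of $r$. The other factors have modulus at least one on $[\lambda_*,\infty)$. For $j\le m_*$, \eqref{err}, \eqref{contra} and (a) give $|r(\lambda_j)z_j|\le\eps L_*^{O(1)}$. Together with \eqref{axes} and (a), this yields
\begin{equation}\label{small}
\log|r_1(\lambda_j)|\le-L_*\chi(x_j)+O(\log L_*),
\end{equation}
uniformly for $x_j$ in any fixed compact subset of $(1,\infty)$. Fix a small $\delta'>0$.

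\emph{The case $s>1$.} Let $\delta'm_*\le j\le(1-\delta')m_*$, and suppose that $|1-\lambda_j/\tau|\ge m_*^{-2}$ for every zero $\tau$ of $r_1$. By Step 1, there are at most $2\lambda_jt=O(m_*)$ zeros below $2\lambda_j$. The remaining zeros contribute at least $-2\lambda_jt$ to $\log|r_1(\lambda_j)|$. Thus $\log|r_1(\lambda_j)|\ge-O(m_*\log m_*)$. This contradicts \eqref{small}, because $L_*=\beta m_*^s$.

So each such $j$ has a zero $\tau$ with $|1-\lambda_j/\tau|<m_*^{-2}$. These zeros are distinct, since $\lambda_j/\lambda_{j+1}\ge1+1/m_*$. Hence $t'\ge(1-o(1))\sum j^{2p}$, with the sum over this range of $j$. Let $\delta'\to0$.

\emph{The case $s<1$.} Measure the zeros of $r_1$ in units of $\lambda_*$, so that they lie in $[1/2,\infty)$. Let $\pi$ be the law of $X$ from Lemma \ref{dual}, restricted to a compact interval $[b',b'']\subset(b_\alpha,\infty)$. It has a bounded density. Since $\log|1-u|\le u$ for $u\ge0$ and $\E X<\infty$, the interval can be chosen so that
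\begin{equation}\label{trunc}
\int\chi\,d\pi\ge\frac\alpha{1+\alpha}-\delta',\qquad
\int\log\Big|1-\frac x\tau\Big|\,d\pi(x)\ge-\frac{2b_\alpha+\delta'}\tau\quad(\tau>0).
\end{equation}
Put $\pi_j=\pi((x_{j+1},x_j])$. On $[1,b''+1]$ the spacing of the $x_j$ is of order $1/m_*$, so $\pi_j=O(1/m_*)$.

Call an index $j$ with $\pi_j>0$ \emph{bad} if $x_j$ is within $m_*^{-2}$ of a zero of $r_1$, and \emph{good} otherwise. By Step 1, there are $O(\lambda_*t)=O(L_*)=o(m_*)$ bad indices. Their total weight is therefore $o(1)$. For $\tau\ge1/2$, set
$$k_\tau(x)=\log\frac{\max\{|\tau-x|,\,m_*^{-2}\}}\tau .$$
On $[1,b''+1]$ this function satisfies $\log|1-x/\tau|\le k_\tau(x)\le x/\tau$. Its total variation there is $O(\log m_*)/\tau$. Hence, uniformly in $\tau\ge1/2$,
$$\sum_{j\ {\rm good}}\pi_jk_\tau(x_j)\ge\sum_j\pi_jk_\tau(x_j)-\frac{o(1)}\tau\ge\int k_\tau\,d\pi-\frac{o(1)}\tau\ge-\frac{2b_\alpha+\delta'+o(1)}\tau .$$
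For good $j$, the sum of $k_\tau(x_j)$ over the zeros of $r_1$ is $\log|r_1(\lambda_j)|$. Summing over these zeros and using \eqref{small} and \eqref{trunc}, we get
$$(2b_\alpha+\delta'+o(1))\,\lambda_*t'\ge\Big(\frac\alpha{1+\alpha}-\delta'-o(1)\Big)L_* .$$
Letting $\delta'\to0$ completes Step 2.

\medskip
\emph{Step 3: small zeros cannot reduce the variance.} Pass to a subsequence along which $t/t_n\to T\in[1,\infty)$. Every zero below $\lambda_*/2$ is at least $1/(t-t')$, and $t\lambda_*\to\infty$. By Step 2,
$$\liminf t\,\tau_{\min}\ge U:=\frac T{T-1}\in(1,\infty].$$
Also $t^\gamma/m_*\to\infty$ and $t^\gamma/d\to0$. By (b), the measures $t^{-\gamma}\sum_j\xi_j^2\,\delta_{jt^{-\gamma}}$ converge vaguely to Lebesgue measure on $(0,\infty)$. So the left side of \eqref{tail} is at least
$$(1-o(1))\,t^{1+\gamma}\,\gamma\int_0^U(1-e^{-u})^2u^{-2-\gamma}\,du .$$
Now
$$\gamma\int_0^U(1-e^{-u})^2u^{-2-\gamma}\,du\ge v_p-\frac\gamma{1+\gamma}U^{-1-\gamma}\ge v_p\Big(1-\frac1U\Big)=\frac{v_p}T .$$
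The left side of \eqref{tail} is thus at least $(1-o(1))T^\gamma v_pt_n^{1+\gamma}$. Since $T\ge1$, this is the desired contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}(2)]
By \eqref{risk} and Lemma \ref{variance}, it suffices to find $r$ with zeros in $[\lambda_*,1]$ and $t(r)\sim t_n$, such that $|r(\lambda_j)|\le1$ and $a_j|r(\lambda_j)|\le\rho\eps$ for all $j$. For $j>m_*$ the last condition follows from the preceding one. The projection adds at most $\rho^2\eps^2$ to the risk.

If $s>1$, take $r(\lambda)=\prod_{j\le m_*}(1-\lambda/\lambda_j)$.

Let $s<1$, and fix $\delta>0$. Let $W$ have density $\alpha b_\alpha^\alpha w^{-\alpha-1}$ on $[b_\alpha,\infty)$. Then $\E W^{-1}=\alpha/((1+\alpha)b_\alpha)$, and for $x>0$,
\begin{equation}\label{h}
h(x):=\E\sqrt{(1-x/W)_+}\le\int_x^\infty\sqrt{1-x/w}\ \alpha b_\alpha^\alpha w^{-\alpha-1}\,dw=x^{-\alpha}.
\end{equation}
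Round $W$ down to a variable $W'\ge b_\alpha$ taking finitely many values $w_i$, with probabilities $\pi_i>0$, such that $\E[1/W']\le(1+\delta)\E[1/W]$.

With $e_i=w_i\lambda_*$ and $T_k$ the Chebyshev polynomial of degree $k$, put
$$k_i=\Big\lceil\frac{(1+\delta)\pi_iL_*}{2\sqrt{e_i}}\Big\rceil,\qquad
S_i(\lambda)=\frac{T_{k_i}\big(\frac{1+e_i-2\lambda}{1-e_i}\big)}{T_{k_i}\big(\frac{1+e_i}{1-e_i}\big)},\qquad r=\prod_iS_i .$$
The zeros of $S_i$ lie in $(e_i,1)$, and $|S_i|\le1$ on $[0,1]$. For $0\le\lambda\le e_i$,
$$\frac{1+e_i-2\lambda}{1-e_i}=\cosh\Big(2\artanh\sqrt{\frac{e_i-\lambda}{1-\lambda}}\Big).$$
Since $e_i\to0$, we have $g_i:=2k_i\artanh\sqrt{e_i}\sim(1+\delta)\pi_iL_*$. It follows that
$$-S_i'(0)=\frac{k_i\tanh g_i}{\sqrt{e_i}}\sim\frac{(1+\delta)\pi_iL_*}{2w_i\lambda_*},$$
and that, uniformly for $0\le x\le1/\lambda_*$,
$$\log|S_i(\lambda_*x)|\le-(1+\delta)\pi_iL_*\Big(1-\sqrt{(1-x/w_i)_+}\Big)+o(L_*).$$
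Summing over $i$ and using $W'\le W$, we obtain $t_n\le t(r)\le((1+\delta)^2+o(1))t_n$ for large $n$, and
$$\log|r(\lambda_*x)|\le-(1+\delta)L_*(1-h(x))+o(L_*).$$
For $x\ge1$ we have $h(x)\le h(1)<1$. So for large $n$ the right side is at most $-L_*(1-h(x))$, which is at most $-L_*\chi(x)$ by \eqref{h}. By \eqref{axes}, $a_j|r(\lambda_j)|\le\rho\eps$ for $j\le m_*$. Letting $\delta$ tend to zero slowly with $n$ finishes the proof.
\end{proof}

\subsection{Comparison with the Landweber iteration}

The Landweber iteration of \cite[\S5.2]{FL} has residual polynomial $(1-\lambda/2)^k$. Let $\cR_{\rm L}$ be the minimum over $k$ of its worst-case risk on $A_{\eta,\rho}$, with $d=\infty$.

\begin{cor}
If $s<1$, then
$$\lim_{n\to\infty}\frac{\cR_{1,0}}{\cR_{\rm L}}=\Big(\frac{(1+\alpha)^{1/\alpha}}{2b_\alpha}\Big)^{1+\gamma}\in\Big(\frac49,\frac2e\Big).$$
If $s>1$, then $\cR_{1,0}/\cR_{\rm L}\to0$.
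\end{cor}

\begin{proof}
The maximum of $\chi(x)/x$ is $\alpha(1+\alpha)^{-1-1/\alpha}$, attained at $x=(1+\alpha)^{1/\alpha}$. Put
$$t_{\rm L}=\alpha(1+\alpha)^{-1-1/\alpha}L_*/\lambda_*,\qquad t=k/2.$$
If $t\ge t_{\rm L}$, then \eqref{axes} and $r(\lambda)\le e^{-t\lambda}$ show that the squared bias is at most $\rho^2\eps^2$. If $t\le(1-\delta)t_{\rm L}$, an index with $x_j\to(1+\alpha)^{1/\alpha}$ gives a squared bias of at least $\rho^2\eps^2e^{cL_*}$, with $c>0$. The variance increases with $k$, so Lemma \ref{variance} gives $\cR_{\rm L}\sim v_p\eps^2t_{\rm L}^{1+\gamma}$.

If $s>1$, then $t_n/t_{\rm L}\asymp m_*^{1-s}\to0$. If $s<1$, then with $Y$ as in Lemma \ref{dual},
$$\frac{t_n}{t_{\rm L}}=\frac{(1+\alpha)^{1/\alpha}}{2b_\alpha}=\frac1{2\,(\E Y^\alpha)^{1/\alpha}} .$$
Here $0<\alpha<1$, so $(\E Y^\alpha)^{1/\alpha}$ lies strictly between $\exp(\E\log Y)$ and $\E Y=3/4$. By \eqref{pot}, $\exp(\E\log Y)=e/4$. Thus $2/3<t_n/t_{\rm L}<2/e$. The claim follows from Theorem \ref{exact}, since $1<1+\gamma<2$.
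\end{proof}

\end{document}
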